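# A Short Proof of Consistency and Non-Positive Bias for the Bootstrapped Incumbent Solution Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The best solution found by a randomly restarted algorithm within a time budget can be estimated by resampling a few recorded runs. Xie's thesis states two theorems about this estimator: it is consistent on every finite time horizon, and its bias for the distribution function is non-positive under an assumption on the number of completed runs. We derive both from one observation, namely that the recorded runs may be renumbered in the order in which they are first drawn. The proofs use only elementary probability. They require independent, identically distributed runs with positive running times, and they allow any dependence between the output of a run and its duration. The assumption on the number of completed runs is not needed.

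# 1 Introduction

## 1.1 Estimating the Performance of Restarted Algorithms

When a stochastic optimization algorithm is restarted many times, its performance at time $\tau$ is measured by the best output completed so far, called the incumbent solution. Xie [Xie17] estimates the distribution of the incumbent solution from $B$ paths, each drawn with replacement from $N$ recorded runs. The theory of this estimator consists of a consistency theorem [Xie17, Theorem 2.13] and a bias theorem [Xie17, Theorem 2.15]. A journal version appeared as [HLX18]. Its text was not available for this note, so all comparisons refer to the thesis.

Other researchers have used similar estimators. Hansen et al. [HAB+16] simulate restarts by drawing recorded runs until one reaches a target. Dodge et al. [DGC+19] estimate the expected best of a fixed number of trials, and Tang et al. [TLX+20] prove that this estimate is pessimistic by comparing the coefficients of order statistics. A fixed number of trials corresponds to a constant running time, and in that case the sign of the bias also follows from Jensen's inequality. With random running times, however, the number of completed runs is random and may depend on their outputs.

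The devices used below are known. Following the first appearances in a sample drawn with replacement is the coupling of Luh and Pippenger [LP14] and of Ben-Hamou, Peres and Salez [BPS16]. The birthday bound for comparing the two kinds of sampling appears in Freedman [Fre77]. Proving the convergence of a resampling distribution from the asymptotic independence of two resamples goes back to Hoeffding [Hoe52]. The quantile grid comes from the textbook proof of the Glivenko–Cantelli theorem. The idea that only distinct outputs matter for the bias is already in [Xie17]. Everything we need from these sources is proved here.

## 1.2 Challenges and Organization

The first challenge is that all bootstrap paths are built from the same data. The consistency proof in [Xie17] invokes a theorem of Bickel and Freedman [BF81], treating the distinct resampled paths as an independent sample from the true distribution. These paths share observations, so that step needs a further argument. We avoid it by showing directly that two bootstrap paths are close to two independent true paths.

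The second challenge is the dependence between outputs and running times. The bias proof in [Xie17] separates two cases, introduces several counting variables, and uses its Assumption 2.1 in a calculation with infinite series. Its equation (2.14) also treats the outputs as independent of the number of completed runs. We replace the calculation by a comparison of paths: a repeated draw costs time and supplies no new output.

Sections 2.1 and 2.2 define the process and the estimator. Section 2.3 contains the complete proofs of both theorems. Section 2.4 gives supplements on which those proofs do not depend.

# 2 Bootstrapping the Incumbent Solution Process

## 2.1 Problem Definition

Let $Z_j=(Y_j,T_j)$, $j\ge1$, be independent copies of a random pair $(Y,T)\in\mathbb R\times(0,\infty)$, the output and the running time of one restart. Fix an initial value $f(x_0)\in\mathbb R$ and a finite horizon $\tau_{max}\ge 0$. Infinitely many $T_j$ exceed some fixed positive number almost surely, so $\sum_j T_j=\infty$ almost surely and

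$$\epsilon_m:=\mathbb P(T_1+\dots+T_m\le\tau_{max})\to0\qquad\text{as } m\to\infty. \tag{2.1}$$

**Definition 2.1.** The *path* of a sequence of runs $(y_1,t_1),(y_2,t_2),\dots$ with $t_j>0$ and $\sum_j t_j=\infty$ is the function

$$\tau\mapsto\min\Big(\{f(x_0)\}\cup\{y_j: t_1+\dots+t_j\le\tau\}\Big).$$

The *incumbent solution process* $\Gamma$ is the path of $Z_1,Z_2,\dots$, and $G(y;\tau)=\mathbb P(\Gamma(\tau)\le y)$.

## 2.2 Bootstrap Estimation

The recorded runs are $Z_1,\dots,Z_N$. Let the indices $U_{i,j}$ be independent and uniform on $\{1,\dots,N\}$, and independent of $(Z_j)$.

**Definition 2.2.** The $i^{th}$ *bootstrap path* $\hat\Gamma_i$ is the path of $Z_{U_{i,1}},Z_{U_{i,2}},\dots$. The *bootstrap estimator* is

$$\hat G(y;\tau,N,B)=\frac1B\sum_{i=1}^B\mathbb I_{(-\infty,y]}\big(\hat\Gamma_i(\tau)\big).$$

In [Xie17] each path is stopped after $\lfloor\tau_{max}/\min_{j\le N}T_j\rfloor$ draws. No later draw can finish by time $\tau_{max}$, so the two definitions agree on $[0,\tau_{max}]$. We write $\|\cdot\|$ for the supremum over $y\in\mathbb R$.

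## 2.3 Theoretical Analysis

Let $U_1,U_2,\dots$ be independent and uniform on $\{1,\dots,N\}$, and independent of $(Z_j)$. Rename their values $1,2,3,\dots$ in order of first appearance, and call the result $R_1,R_2,\dots$. For example,

$$U=(7,2,7,5,2,\dots)\qquad\text{gives}\qquad R=(1,2,1,3,2,\dots).$$

The following lemma is the basis of both proofs.

**Lemma 2.3.** *The sequences $(Z_{R_j})_{j\ge1}$ and $(Z_{U_j})_{j\ge1}$ have the same distribution.*

*Proof.* Condition on $U$. The renaming is then a fixed injection, and an injective change of indices preserves the joint distribution of independent, identically distributed variables. □

We begin with consistency.

**Theorem 2.4.** *For every $\tau\in[0,\tau_{max}]$, we have $\|\hat G(\cdot\,;\tau,N,B)-G(\cdot\,;\tau)\|\to0$ in probability as $N\to\infty$ and $B\to\infty$, at any relative rate.*

*Proof.* Fix integers $m\ge1$ and $k\ge2$.

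**Step 1: Two paths.** Split $(Z_{R_j})$ into its odd-numbered and even-numbered terms. By Lemma 2.3, the two resulting paths are jointly distributed as $(\hat\Gamma_1,\hat\Gamma_2)$. Splitting $(Z_j)$ in the same way gives two independent copies of $\Gamma$.

If $U_1,\dots,U_{2m}$ are distinct, then $R_j=j$ for all $j\le2m$. If, in addition, the first $m$ running times in each half of $(Z_j)$ sum to more than $\tau_{max}$, then the two pairs of paths coincide on $[0,\tau_{max}]$. The pairs therefore differ there with probability at most

$$\binom{2m}{2}\frac1N+2\epsilon_m\le\delta:=\frac{2m^2}{N}+2\epsilon_m .$$

**Step 2: One half-line.** For a half-line $A$, put $\xi_i=\mathbb I_A(\hat\Gamma_i(\tau))-\mathbb P(\Gamma(\tau)\in A)$, and let $e(A)=\frac1B\sum_{i=1}^B\xi_i$ be the estimation error. With two independent copies of $\Gamma$ in place of the bootstrap paths, $\xi_1\xi_2$ would have mean zero. Since $|\xi_1\xi_2|\le1$, Step 1 gives $\mathbb E[\xi_1\xi_2]\le2\delta$. By symmetry the same holds for any two distinct paths, so

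$$\mathbb E\big[e(A)^2\big]\le\frac1B+2\delta. \tag{2.2}$$

**Step 3: All half-lines.** Take the grid of quantiles $\inf\{y:G(y;\tau)\ge j/k\}$ for $1\le j<k$. Each open gap of the grid, including the two unbounded ones, contains $\Gamma(\tau)$ with probability at most $1/k$. Let $\mathcal A$ consist of the half-lines $(-\infty,q)$ and $(-\infty,q]$ with $q$ in the grid, so that $|\mathcal A|\le2k$.

Every half-line $(-\infty,y]$ either belongs to $\mathcal A$ or lies between two members of $\mathcal A\cup\{\emptyset,\mathbb R\}$ that differ by one gap. The true and estimated probabilities are both monotone in the set, and they agree on $\emptyset$ and $\mathbb R$. Hence

$$\|\hat G-G\|\le\frac1k+\max_{A\in\mathcal A}|e(A)|. \tag{2.3}$$

Since $\mathbb E\max_{A}|e(A)|\le\big(\sum_A\mathbb E[e(A)^2]\big)^{1/2}$, inequality (2.2) yields

$$\mathbb E\|\hat G-G\|\le\frac1k+\sqrt{2k\Big(\frac1B+\frac{4m^2}{N}+4\epsilon_m\Big)}. \tag{2.4}$$

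Let $N,B\to\infty$, then $m\to\infty$ using (2.1), and then $k\to\infty$. This gives convergence in mean, and therefore in probability. □

Next we determine the sign of the bias for finite $N$ and $B$. Assumption 2.1 of [Xie17] is not imposed.

**Theorem 2.5.** *For all $N,B\ge1$, $y\in\mathbb R$ and $\tau\in[0,\tau_{max}]$,*

$$\mathbb E\big[\hat G(y;\tau,N,B)\big]-G(y;\tau)\le0 .$$

*Proof.* Let $\Gamma^*$ be the path of $(Z_{R_j})$. Suppose that its $j^{th}$ run finishes by time $\tau$, and put $r=R_j$. Each of $1,\dots,r$ occurs among $R_1,\dots,R_j$, so

$$T_1+\dots+T_r\le T_{R_1}+\dots+T_{R_j}\le\tau .$$

Thus every output available to $\Gamma^*$ at time $\tau$ is also available to $\Gamma$, and $\Gamma(\tau)\le\Gamma^*(\tau)$. By Lemma 2.3, every bootstrap path is distributed as $\Gamma^*$. Therefore

$$\mathbb E\big[\hat G(y;\tau,N,B)\big]=\mathbb P(\Gamma^*(\tau)\le y)\le\mathbb P(\Gamma(\tau)\le y)=G(y;\tau).\qquad\square$$

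## 2.4 Supplementary Results

The consistency theorem of [Xie17] is stated for each $\tau$. It remains true with the supremum over $\tau$ inside the limit.

**Corollary 2.6.** *As $N,B\to\infty$, $\sup_{0\le\tau\le\tau_{max}}\|\hat G(\cdot\,;\tau,N,B)-G(\cdot\,;\tau)\|\to0$ in probability.*

*Proof.* Steps 2 and 3 apply to any real-valued measurable function of the path on $[0,\tau_{max}]$, not only to its value at $\tau$. For $A=(-\infty,q)$ or $(-\infty,q]$, apply them to the first time the path enters $A$, set equal to $\tau_{max}+1$ if there is no entry by time $\tau_{max}$. Paths are non-increasing right-continuous step functions. So, for $\tau\le\tau_{max}$, the entry time is at most $\tau$ exactly when the path lies in $A$ at time $\tau$. Writing $e_\tau(A)$ for the error in Step 2, we obtain $\mathbb E\sup_\tau|e_\tau(A)|\to0$ for each fixed $A$.

Now take as the grid the $j/k$-quantiles of $Y$, $1\le j<k$, together with $f(x_0)$, and form $\mathcal A$ as before. If $\Gamma(\tau)$ lies in a given gap, then either one of $Y_1,\dots,Y_m$ lies in that gap or $T_1+\dots+T_m\le\tau_{max}$. Each gap therefore has probability at most $m/k+\epsilon_m$, for every $\tau\le\tau_{max}$. As in (2.3),

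$$\sup_\tau\|\hat G-G\|\le\frac mk+\epsilon_m+\max_{A\in\mathcal A}\,\sup_\tau|e_\tau(A)|.$$

Take expectations and let $N,B\to\infty$, then $k\to\infty$, and then $m\to\infty$. □

**Remark 2.7.** The assumption removed in Theorem 2.5 is restrictive. It says that the number of runs completed by time $\tau$ has the same distribution in a bootstrap path, averaged over the data, as in a true path. Suppose this holds for some $N$ and all $\tau\ge0$. Considering the event that at least two runs are complete shows that $T_{U_1}+T_{U_2}$ and $T_1+T_2$ have the same distribution. Hence

$$0=\mathbb E\,e^{-(T_{U_1}+T_{U_2})}-\mathbb E\,e^{-(T_1+T_2)}=\frac1N\operatorname{Var}(e^{-T}),$$

and $T$ is almost surely constant.

**Remark 2.8.** After its bias theorem, [Xie17] asserts that the expected estimated quantiles are at least the true quantiles. This does not follow from the theorem, and it can fail. Take $N=1$, $T=\tau=1$, $f(x_0)=2$, and $Y\in\{0,1\}$ with $\mathbb P(Y=1)=2/3$. The true median is $1$, while the estimated median is $Y_1$, whose mean is $2/3$.

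# 3 Conclusion

## 3.1 Contribution

For independent, identically distributed runs with positive running times, both theorems of [Xie17] follow from renumbering the recorded runs in order of first use. Repeated draws are rare among a fixed number of draws when $N$ is large, which gives consistency on finite horizons. When repeats do occur they only waste time, which gives the sign of the bias. This also answers the question in [Xie17, Section 5.2] of whether its Assumption 2.1 can be relaxed: it can be dropped.

## 3.2 Future Work

The bound (2.4) was chosen for the brevity of its proof, and no claim is made that it is sharp. A sharp dependence on $N$ and $\tau_{max}$ could help explain the reliable time intervals observed in [Xie17, Section 3.3]. Adaptive restarts would need another argument, since Lemma 2.3 relies on the runs being exchangeable.
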